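# Rough Test Functions and the n log n Barrier in Density-Dependent Group Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

In density-dependent group testing, a pool whose fraction of defectives is $\rho$ tests positive with probability $f(\rho)$. Morjaria, Bulusu, Gandikota and Jaggi introduced this model and analysed it for sparse defective sets, when $f$ behaves like a fractional power near $0$. We determine the non-adaptive sample complexity of exact recovery, up to constant factors, for every known non-decreasing $f$ with $0<f(0)<f(1)<1$ and every prevalence $p\le 1/2$, once the expected number $np$ of defectives is large enough. The answer is an explicit integral over pool sizes, and a polynomial-time algorithm attains it.

At constant prevalence, where classical noisy group testing takes $\Theta(n\log n)$ tests, the cost in this class depends on how rough $f$ is. If $f$ is Hölder continuous with exponent $1/3$, it is $\Theta(n\log n)$ at every fixed $p$. For each smaller exponent and each $p$, there is a Hölder continuous $f$ for which $\Theta(n)$ tests suffice, although this takes $\log^* n-O(1)$ different pool sizes. Intermediate orders such as $n\log\log n$ also occur. For a given $f$, the prevalences at which $o(n\log n)$ tests suffice have Hausdorff dimension at most $1/2$, and this bound is attained.

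## 1 INTRODUCTION

Group testing seeks the defective members of a population of $n$ items from binary tests on pools (Dorfman, 1943; Aldridge et al., 2019). Classically, a test reports whether its pool contains a defective. Cheng et al. (2023) allowed the probability of a positive outcome to be any monotone function of the number of defectives. To capture dilution, Morjaria et al. (2025) made it a function $f$ of their density.

Morjaria et al. consider $k=n^\theta$ expected defectives, with $\theta\in(0,1)$. When $f(0)>0$ and $f(\rho)-f(0)$ is of order $\rho^\alpha$, they obtain sample complexity $\Theta(k(n/k)^{2\alpha}\log n)$ for $\alpha<1/2$, and $\Theta(n\log n)$ otherwise. The latter is the cost of testing each item alone $O(\log n)$ times. Their function classes are built from fractional power series, a choice they motivate by the Stone–Weierstrass theorem. At constant prevalence $p=k/n$, their arguments give only $\Omega(n)$ and $O(n\log n)$.

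For classical tests, constant prevalence is well understood. Without noise, individual testing is optimal among non-adaptive schemes (Aldridge, 2019). With noise, the order is $n\log n$ (Scarlett, 2019), and Hintze et al. (2024) found the exact constants. For noiseless tests with a fixed threshold of at least two, van der Hofstad et al. (2026) prove a lower bound of order $n\log n$ for a class of designs with bounded pools.

Other results suggest that large pools can do better. In the sparse noiseless setting, Tran et al. (2026) show that large thresholds make it cheaper to correct an approximate solution. A binary perceptron, the signed analogue of a step function $f$, can be learned exactly from $O(n)$ examples (Haussler et al., 1996). To our knowledge, no criterion was known that separates these two kinds of behaviour.

**Our Contributions:** Theorem 1 gives such a criterion. For non-decreasing $f$ with $0<f(0)<f(1)<1$, $p\le1/2$ and $np$ large enough, the optimal number of non-adaptive tests has order

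$$
n\left(\frac{\ln(1/p)}{B(1/p)}+\int_{1/p}^{n}\frac{dx}{x\,B(x)}\right).
$$

Here $B(x)$ measures how much one pool of size at most $x$ says about its members, each considered with the others known.

In the sparse regime the first term determines the order. This extends the results of Morjaria et al. to all such $f$, with no assumption on the shape of $f$ (Theorem 2). At constant prevalence the integral matters, and $O(n)$ tests suffice exactly when it converges (Theorem 3). Theorems 4–7 derive the critical Hölder exponent $1/3$, the intermediate orders, the size of the set of exceptional prevalences, and the number of pool sizes required.

Our lower bound needs noise in both directions. We make no claim of optimality when $f(0)=0$ or $f(1)=1$, and we do not treat adaptive schemes or leading constants.

## 2 MODEL DESIGN

### 2.1 MODEL DEFINITIONS

**Definition 1 (Defective Set).** The defectivity vector $X\in\{0,1\}^n$ has i.i.d. $\mathrm{Bern}(p)$ entries, where $0<p\le 1/2$. We write $\mathcal K=\{i:X_i=1\}$ and $k=np$.

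**Definition 2 (Test Function).** The class $\mathcal F_\delta$ consists of the non-decreasing functions $f:[0,1]\to[\delta,1-\delta]$ with $f(1)-f(0)\ge\delta$. We set $\mathcal F=\bigcup_{\delta>0}\mathcal F_\delta$ and $F(\rho)=f(\rho)-f(0)$.

**Definition 3 (Non-Adaptive Scheme).** A scheme consists of non-empty pools $P_1,\dots,P_T\subseteq[n]$, chosen in advance with repetitions allowed, and a decoder $\hat X$. Given $X$, the outcomes are independent, with $Y_t\sim\mathrm{Bern}(f(|P_t\cap\mathcal K|/|P_t|))$. The error probability is $\Pr(\hat X\ne X)$.

**Definition 4 (Pool Sensitivity).** For an integer $g\ge1$, call the intervals $[\ell/g,(\ell+1)/g]$, $0\le\ell<g$, *cells*. Let $d_g(\ell)=f((\ell+1)/g)-f(\ell/g)$ be the increment of $f$ over a cell. With $L\sim\mathrm{Bin}(g-1,p)$, define

$$
b(g)=g\,\mathbb E[d_g(L)^2],\qquad B(x)=\max_{1\le g\le x}b(g),
$$

$$
\Lambda=\int_1^n\frac{dx}{x\,B(\max\{x,1/p\})},\qquad M=\max_{1\le g\le 1/p}g\,F(1/g)^2 .
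$$

For $f\in\mathcal F_\delta$ we have $B(x)\ge b(1)\ge\delta^2$, $M\ge\delta^2$ and $b(g)\le g$.

### 2.2 MODEL OVERVIEW

Both $f$ and $p$ are known. We fix $\varepsilon\in(0,1)$ and write $T^*$ for the least number of tests with which error probability at most $\varepsilon$ is achievable. A randomized scheme has a realization whose error probability is no larger, so lower bounds need only consider deterministic schemes. Prevalences above $1/2$ reduce to our setting on replacing $f(\rho)$ by $1-f(1-\rho)$.

## 3 ALGORITHM DEFINITIONS

The scheme consists of stages, all of whose pools are drawn in advance. A stage has a target $\eta\le 1/e$ for the error probability of each item. It draws $m$ independent, uniformly random pools of one size $g$. Each pool gives a vote to each of its members, and an item is declared defective when its votes have a positive sum.

### 3.1 COARSE ESTIMATION

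**Algorithm 1 (Repeated Pools + Majority Decoding).**

*Encoder:* Let $g^*$ attain the maximum defining $M$. Set $g=\lceil g^*/32\rceil$, $\phi=F(1/g)$ and $m=\lceil 64(n/g)\ln(1/\eta)\rceil$. Test each pool $R=\lceil 8/\phi^2\rceil$ times.

*Decoder:* A pool votes $+1$ if its fraction of positive outcomes exceeds $f(0)+\phi/2$, and $-1$ otherwise.

### 3.2 REFINEMENT

**Algorithm 2 (Random Pools + Weighted Decoding).** This stage has a further parameter $\zeta$, and its decoder receives an earlier estimate.

*Encoder:* Let $g$ maximize $b(g)$ over $g\le\zeta^{-1/3}$. Set $m=\lceil128\,n\ln(1/\eta)/b(g)\rceil$ and test each pool once.

*Decoder:* Suppose a pool has outcome $Y$ and contains $i$. Let $\hat L$ count its other members that the earlier estimate marks as defective. Its vote for $i$ is

$$
U=d_g(\hat L)\left(Y-\frac{f(\hat L/g)+f((\hat L+1)/g)}{2}\right).
$$

**Algorithm 3 (Cascade).** A *schedule* is a positive sequence with $\zeta_0\le(\delta^2p/40)^3$ and $\zeta_j\le\zeta_{j-1}^2$. Let $J$ be the first index with $\zeta_J<n^{-1/3}$. Put $\eta_j=\zeta_j$ for $j<J$, and $\eta_J=n^{-2}$.

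Stage $0$ is Algorithm 1 with target $\eta_0$. For $1\le j\le J$, stage $j$ is Algorithm 2 with $\zeta=\zeta_{j-1}$ and target $\eta_j$, applied to the estimate from stage $j-1$. The output is the last estimate.

## 4 OVERVIEW OF TECHNIQUES

| Regime | Function in $\mathcal F$ | Order of $T^*$ | Theorem |
|---|---|---|---|
| $p\le1/2$, $k$ large | any | $n\Lambda$ | 1 |
| $k=n^\theta$ | any | $n\log n\big/\sup_{\rho\ge p}\frac{F(\rho)^2}{\rho}$ | 2 |
| $p$ fixed | Hölder exponent $1/3$ | $n\log n$ | 4 |
| $p$ fixed | Cantor staircase at $p$, exponent below $1/3$ | $n$ | 4 |
| $p$ fixed | cusp at $p$, exponent below $1/4$ | $n$ | 5 |
| $p$ fixed | critical cusp at $p$, with $0\le s<1$ | $n(\log n)^{1-s}$ | 5 |
| $p$ fixed | critical cusp at $p$, with $s=1$ | $n\log\log n$ | 5 |

Table 1: Sample complexities obtained in this paper.

▶ **Theorem 1, lower bound:** We reveal all but a fraction $\sigma$ of the defectives and bound the information that each test carries about the rest. Conditioning of this kind is standard (Atia and Saligrama, 2012). The case $\sigma=1$ is the variance bound of Cheng et al. (2023), as used by Morjaria et al. (2025).

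No single $\sigma$ gives the right answer in general. We show from monotonicity that pools much larger than $1/(p\sigma)$ contribute little at level $\sigma$. A weighted sum of the inequalities over many levels then charges each test only a constant, and produces the integral.

▶ **Theorem 1, upper bound:** Algorithm 1 is a variant of the NCOMP decoder used by Morjaria et al. Correcting a preliminary estimate with further tests is an idea from Scarlett (2019) and, non-adaptively, from Hintze et al. (2024). We iterate it, because a more accurate estimate makes larger pools usable. The resulting mixture of pool sizes is similar in spirit to the degree distribution of LT codes (Luby, 2002).

▶ **Theorems 2–7:** At fixed $p$, a pool of size $g$ explores a window of width about $g^{-1/2}$ around $p$, at resolution $1/g$. For a Cantor staircase of exponent $\gamma$, the window holds about $g^{\gamma/2}$ active cells, each with increment about $g^{-\gamma}$. This suggests that $b(g)$ grows like $g^{(1-3\gamma)/2}$, which explains the exponent $1/3$.

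## 5 MAIN RESULTS

The proofs are in the appendices.

### 5.1 GENERAL TEST FUNCTIONS

**Theorem 1.** *There are $c,C>0$ depending only on $\delta$, and $k_0$ depending only on $\delta$ and $\varepsilon$, such that the following hold for all $f\in\mathcal F_\delta$, $p\le1/2$ and $k\ge k_0$.*

*1a **Lower bound:** Every non-adaptive scheme with error probability at most $\varepsilon$ has $T\ge c(1-\varepsilon)\,n\Lambda$.*

*1b **Upper bound:** Algorithm 3, with $\zeta_0=(\delta^2p/40)^3$ and $\zeta_j=\zeta_{j-1}^2$, has $T\le Cn\Lambda$. Its error probability is at most $1/k+Cn^{-1/10}\le\varepsilon$. Given the values of $f$, it decodes in $O(nT)$ operations.*

From here on, $f$, $\varepsilon$ and either $\theta$ or $p$ are fixed as $n\to\infty$, and implied constants may depend on them.

**Theorem 2.** *If $f\in\mathcal F$ and $k=n^\theta$ with $\theta\in(0,1)$, then*

$$
T^*=\Theta\left(\frac{n\log n}{\sup_{k/n\le\rho\le1}F(\rho)^2/\rho}\right).
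$$

When $F(\rho)=\Theta(\rho^\alpha)$, this gives the two orders of Morjaria et al. recalled in Section 1.

### 5.2 CONSTANT PREVALENCE

**Theorem 3.** *For $f\in\mathcal F$ and fixed $p\le1/2$,*

$$
T^*=\Theta\left(n\int_1^n\frac{dx}{xB(x)}\right).
$$

*In particular, $T^*=\Theta(n)$ if and only if $\int_1^\infty dx/(xB(x))<\infty$. Moreover, $T^*=\Theta(n\log n)$ if $b$ is bounded, and $T^*=o(n\log n)$ otherwise.*

For $\gamma\in(0,1)$, form a Cantor set from $[0,1]$ by repeatedly keeping the two end intervals of relative length $2^{-1/\gamma}$. Let $\psi_\gamma:\mathbb R\to[0,1]$ be the distribution function of its natural probability measure. This staircase is Hölder continuous with exponent $\gamma$.

**Theorem 4.** *Fix $p\le1/2$.*

*4a **Lower bound:** If $f\in\mathcal F$ is Hölder continuous with exponent $1/3$, then $T^*=\Theta(n\log n)$.*

*4b **Upper bound:** Let $0<\gamma<1/3$, $\xi\in(0,1)$ and $f_0\in\mathcal F$. Then*

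$$
f(\rho)=(1-\xi)f_0(\rho)+\xi\,\psi_\gamma(\rho-p)
$$

*belongs to $\mathcal F$, satisfies $B(x)=\Omega(x^{(1-3\gamma)/2})$, and has $T^*=\Theta(n)$. If $f_0$ is affine, then $f$ is strictly increasing and Hölder continuous with exponent $\gamma$.*

For a single power singularity the critical exponent is $1/4$ instead.

**Theorem 5.** *Fix $p\le1/2$, $\alpha\in(0,1/2)$ and $s\ge0$. Let $\varphi(t)=t^\alpha\ln^{s/2}(A/t)$, with $\varphi(0)=0$ and $\ln A\ge\max\{1,s/\alpha\}$. For $0<\kappa<1/(2\varphi(1))$, let*

$$
f(\rho)=\tfrac12+\kappa\,\mathrm{sgn}(\rho-p)\,\varphi(|\rho-p|).
$$

*Then $T^*=\Theta(n)$ if $\alpha<1/4$, and $T^*=\Theta(n\log n)$ if $\alpha>1/4$. If $\alpha=1/4$, then*

$$
T^*=\begin{cases}\Theta(n(\log n)^{1-s}),&0\le s<1,\\ \Theta(n\log\log n),&s=1,\\ \Theta(n),&s>1.\end{cases}
$$

These examples place the roughness at $p$. The next result measures how many prevalences one function can serve.

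**Theorem 6.** *For $f\in\mathcal F$, let $E_f$ be the set of $p\in(0,1/2]$ at which $T^*=o(n\log n)$.*

*6a The $1/2$-dimensional Hausdorff measure of $E_f$ is zero.*

*6b There is a continuous $f\in\mathcal F$ for which $E_f$ has Hausdorff dimension $1/2$.*

### 5.3 THE NUMBER OF POOL SIZES

The designs of Morjaria et al. use pools of essentially one size. For Hölder continuous functions, no bounded number of sizes can achieve linear cost. Let $\log^*$ denote the iterated logarithm.

**Theorem 7.** *Fix $p\le 1/2$ and $f\in\mathcal F$.*

*7a **Lower bound:** If $f$ is Hölder continuous with some positive exponent, then schemes with $O(n)$ tests and error probability at most $\varepsilon$ use at least $\log^*n-O(1)$ distinct pool sizes.*

*7b **Upper bound:** If $B(x)=\Omega(x^s)$ for some $s>0$, as in Theorem 4b, then $O(n)$ tests with at most $\log^*n+O(1)$ distinct pool sizes achieve vanishing error probability.*

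## 6 UNIFORM APPROXIMATION

At constant prevalence, uniform approximation of $f$ cannot determine the order of $T^*$. The Stone–Weierstrass theorem therefore gives no reduction to a smoother class.

**Corollary 1.** *Fix $p\le1/2$. Every continuous $f_0\in\mathcal F$ is a uniform limit of continuous functions in $\mathcal F$ with $T^*=\Theta(n)$, and also of polynomials in $\mathcal F$ with $T^*=\Theta(n\log n)$.*

*Proof.* For the first claim, let $\xi\to0$ in Theorem 4b. For the second, take the Bernstein polynomials of $f_0$. They converge uniformly, are non-decreasing, and agree with $f_0$ at $0$ and $1$. They are Lipschitz, so Theorem 4a applies. □

## A PREREQUISITES

Information is measured in nats. We write $\rho_g=\mathrm{Bin}(g,p)/g$ and $V(g)=\operatorname{Var}f(\rho_g)$. Two standard facts are used throughout.

**Fact 1 (Local bounds, from Stirling's formula).** Let $p\le1/2$ and $L\sim\mathrm{Bin}(g-1,p)$. Then $\Pr(L=\ell)\le C/\sqrt{gp}$ for all $\ell$, with $C$ absolute. For each $A>0$ there are $c_A,\lambda_A>0$ such that $\Pr(L=\ell)\ge c_A/\sqrt{gp}$ whenever $gp\ge\lambda_A$ and $|\ell-gp|\le A\sqrt{gp}$.

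**Fact 2 (Efron–Stein; Boucheron et al., 2013, Chapter 3).** If $\Phi$ is a square-integrable function of independent variables $U_1,\dots,U_m$, then

$$
\operatorname{Var}\Phi\le\sum_i\mathbb E\operatorname{Var}(\Phi\mid U_{-i}).
$$

In particular, $\operatorname{Var}\Phi\le ma^2/4$ if changing one variable changes $\Phi$ by at most $a$.

**Lemma 1.** *For all $\rho\in[0,1]$, $F(\rho)^2\le2M\max\{\rho,p\}$. Also, $M/e\le B(1/p)\le4M$.*

*Proof.* For $\rho\ge p$, take $g=\lfloor1/\rho\rfloor$, so that $1/(2\rho)\le g\le1/p$. Then $F(\rho)^2\le F(1/g)^2\le M/g\le2M\rho$. Monotonicity covers $\rho<p$.

Now let $g\le1/p$. The event $L=0$ has probability at least $(1-1/g)^{g-1}\ge1/e$, so $b(g)\ge gF(1/g)^2/e$. In the other direction, $d_g(L)\le F((L+1)/g)$ and $(L+1)/g\ge p$. Hence $b(g)\le2M\,\mathbb E[L+1]\le4M$. □

## B ANALYSIS OF THE LOWER BOUND

### B.1 BOUNDS ON VARIANCES

The next lemma compares the whole variance of a large pool with the sensitivity of smaller pools.

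**Lemma 2.** *There is an absolute constant $C_1$ such that:*

*(i) $V(g)\le4Mp\le4e\,pB(1/p)$ for all $g$;*

*(ii) $V(g)\le C_1\,p\,B(\lambda/p)/\sqrt\lambda$ whenever $\lambda\ge1$ and $gp\ge\lambda^3$.*

*Proof.* By Lemma 1, $V(g)\le\mathbb E F(\rho_g)^2\le2M(\mathbb E\rho_g+p)=4Mp$. This proves (i). It also proves (ii) for $\lambda$ below any absolute constant, so assume that $\lambda$ is large.

Put $h=\lfloor\lambda/p\rfloor$, so that $\lambda/2\le hp\le\lambda$. Let $w$ be the increase of $f$ over $Q=[p-1/h,\,p+1/h]$. Three cells of width $1/h$, with indices satisfying $|\ell-hp|\le2$, cover $Q$. Their squared increments sum to at least $w^2/3$. Fact 1 gives $b(h)\ge c\,hw^2/\sqrt{hp}$ for an absolute $c>0$. Thus

$$
w^2\le \frac{p\,b(h)}{c\sqrt{hp}}\le\frac{\sqrt2}{c}\cdot\frac{p\,B(\lambda/p)}{\sqrt\lambda}.
$$

For $\rho\notin Q$ we have $h|\rho-p|>1$. Lemma 1 then gives

$$
(f(\rho)-f(p))^2\le2M(p+|\rho-p|)\le2M(hp+1)h(\rho-p)^2\le4M\lambda h(\rho-p)^2 .
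$$

Since $\mathbb E(\rho_g-p)^2\le p/g$,

$$
V(g)\le\mathbb E(f(\rho_g)-f(p))^2\le w^2+\frac{4M\lambda^2}{g}\le w^2+\frac{4Mp}{\lambda}.
$$

Finally, $M\le eB(\lambda/p)$ by Lemma 1. □

### B.2 ONE INEQUALITY FOR EACH SCALE

**Lemma 3.** *Let $f\in\mathcal F_\delta$, $k\ge(10/(1-\varepsilon))^4$ and $c_0=\delta(1-\varepsilon)/8$. If a scheme with pool sizes $g_1,\dots,g_T$ has error probability at most $\varepsilon$, then for every $\sigma\in[k^{-1/2},1]$,*

$$
\sum_{t=1}^T\min\left\{b(g_t),\frac{V(g_t)}{p\sigma}\right\}\ge c_0\,n\ln\frac1{p\sigma}.
$$

*Proof.* Obtain $Z$ from $X$ by independently changing each $1$ to $0$ with probability $\sigma$. Given $Z$, the entries of $X$ at the zeros of $Z$ are i.i.d. $\mathrm{Bern}(q)$, where

$$
q=\frac{p\sigma}{1-p+p\sigma}.
$$

We have $q\le1/2$ and $q\le2p\sigma$, and hence $q^2\le p\sigma$.

*Information required.* The variable $\imath=-\ln\Pr(X\mid Z)$ is a sum of $n$ i.i.d. terms. Each equals $\ln(1/q)$ with probability $p\sigma$, and otherwise lies in $[0,2q]$. Its mean $H$ and its variance therefore satisfy

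$$
H\ge k\sigma\ln(1/q),\qquad \operatorname{Var}\imath\le k\sigma\left(\ln^2(1/q)+4\right)\le10k\sigma\ln^2(1/q).
$$

As $k\sigma\ge\sqrt k$, it follows that $\mathbb E|\imath-H|\le\sqrt{10}\,k^{-1/4}H$ and $\ln2\le k^{-1/2}H$.

Apply Gibbs' inequality with the conditional distribution $\frac12\mathbf 1\{x=\hat X\}+\frac12\Pr(x\mid Z)$. This gives

$$
H(X\mid Y,Z)\le\ln2+\mathbb E[\imath\,\mathbf 1\{\hat X\ne X\}].
$$

Consequently,

$$
\begin{aligned}
I(X;Y\mid Z)&\ge\mathbb E[\imath\,\mathbf 1\{\hat X=X\}]-\ln2\\
&\ge(1-\varepsilon-5k^{-1/4})H\ \ge\ \frac{1-\varepsilon}{4}\,k\sigma\ln\frac1{p\sigma}.
\end{aligned}\tag{1}
$$

*Information available.* Let $f_t=\Pr(Y_t=1\mid X)$. The outcomes are independent given $X$, and

$$
D(\mathrm{Bern}(a)\,\|\,\mathrm{Bern}(a'))\le\frac{(a-a')^2}{a'(1-a')}.
$$

Since $f$ takes values in $[\delta,1-\delta]$,

$$
I(X;Y\mid Z)\le\sum_tI(X;Y_t\mid Z)\le\frac2\delta\sum_t\mathbb E\operatorname{Var}(f_t\mid Z).\tag{2}
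$$

Each expectation in the last sum is at most $V(g_t)$.

For a second bound, let $L_i$ count the defectives in $P_t\setminus\{i\}$. This count is independent of $Z_i$. Fact 2, applied conditionally on $Z$, yields

$$
\mathbb E\operatorname{Var}(f_t\mid Z)\le\sum_{i\in P_t}\Pr(Z_i=0)\,q(1-q)\,\mathbb E[d_{g_t}(L_i)^2]\le p\sigma\,b(g_t).
$$

Insert the smaller of the two bounds into (2) and compare with (1). □

### B.3 PROOF OF THEOREM 1a

Set $\beta(u)=B(e^u/p)$. This function is non-decreasing, and

$$
\Lambda=\frac{\ln(1/p)}{\beta(0)}+\int_0^{\ln k}\frac{du}{\beta(u)}.
$$

Lemma 3 with $\sigma=1$ and Lemma 2(i) give

$$
4e\,T\ge c_0\,n\,\frac{\ln(1/p)}{\beta(0)}.\tag{3}
$$

For the integral, let $u_i=3^i$, and let $m$ be the largest integer with $u_m\le\ln k$. For $0\le i\le m$, put

$$
\sigma_i=e^{-u_i/4}\ge k^{-1/4},\qquad v_i(g)=\min\left\{b(g),\frac{V(g)}{p\sigma_i}\right\}.
$$

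Define non-negative weights by

$$
y_i=\frac1{\beta(u_{i+1})}-\frac1{\beta(u_{i+2})}\quad(i<m),\qquad y_m=\frac1{\beta(u_{m+1})}.
$$

They satisfy $\sum_{i\ge j}y_i=1/\beta(u_{j+1})$ and $y_i\le1/\beta(u_i)$.

We claim that every pool size $g\le n$ has bounded weighted contribution. Let $j\ge0$ be the least index with $gp\le e^{u_{j+1}}$. Then $j\le m$, since $gp\le k<e^{u_{m+1}}$. The indices $i\ge j$ contribute

$$
\sum_{i\ge j}y_iv_i(g)\le\frac{b(g)}{\beta(u_{j+1})}\le1.
$$

For $i<j$ we have $gp>e^{3u_i}$. Lemma 2(ii) with $\lambda=e^{u_i}$ then gives $v_i(g)\le C_1\beta(u_i)e^{-u_i/4}$. Altogether,

$$
\sum_{i=0}^my_iv_i(g)\le1+C_1\sum_{i\ge0}e^{-3^i/4}=:C_2,
$$

an absolute constant.

Now multiply the inequality of Lemma 3 at $\sigma_i$ by $y_i$ and sum over $i$. Using $\ln(1/(p\sigma_i))\ge u_i/4$ and $u_i\ge\frac23\sum_{j\le i}u_j$, we obtain

$$
C_2T\ge\frac{c_0n}4\sum_{i=0}^my_iu_i\ge\frac{c_0n}6\sum_{j=0}^m\frac{u_j}{\beta(u_{j+1})}\ge\frac{c_0n}{36}\int_3^{u_{m+2}}\frac{du}{\beta(u)}.\tag{4}
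$$

The last step uses $u_{j+2}-u_{j+1}=6u_j$. We have $u_{m+2}>\ln k$, and the integral over $[0,3]$ is at most $3/\beta(0)\le5\ln(1/p)/\beta(0)$. Thus (3) and (4) together bound all of $\Lambda$. □

## C ANALYSIS OF THE UPPER BOUND

In this appendix $C$ depends only on $\delta$. We condition on a vector $X$ with

$$
|\mathcal K|\le2k,\qquad \big||\mathcal K|-k\big|\le n^{2/3}.\tag{5}
$$

By Chebyshev's inequality, (5) fails with probability at most $1/k+n^{-1/3}$.

### C.1 BOUNDS ON ERROR EVENTS

**Claim 1.** *If $W_1,\dots,W_m$ are i.i.d. with $|W_t|\le1$, $\mathbb EW_t\ge\mu>0$ and $\mathbb EW_t^2\le8\mu$, then $\Pr(\sum_tW_t\le0)\le e^{-m\mu/32}$.*

*Proof.* For $|x|\le1$ we have $e^x\le1+x+x^2$. Hence $\mathbb Ee^{-W_t/16}\le1-\mu/16+8\mu/256\le e^{-\mu/32}$. Apply Markov's inequality. □

For a fixed item $i$, let $W_t$ be $2X_i-1$ times the vote of pool $t$ for $i$, with $W_t=0$ if the pool omits $i$. Misclassification of $i$ implies $\sum_tW_t\le0$. A pool contains $i$ with probability $g/n$. Given this, its other members form a uniform $(g-1)$-subset of the other items.

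**Lemma 4.** *Algorithm 1 uses at most $Cn\ln(1/\eta)/B(1/p)$ tests. It misclassifies each item with probability at most $\eta$.*

*Proof.* We have $g^*/32\le g\le g^*$, so $g\phi^2\ge M/32$. The bound on the number $mR$ of tests follows from Lemma 1.

By Chebyshev's inequality, a pool's vote misreports whether it contains a defective with probability at most $1/(R\phi^2)\le1/8$. A pool containing $i$ contains some other defective with probability at most

$$
\frac{(g-1)|\mathcal K|}{n-1}\le\frac{1}{32p}\cdot\frac{2k}{n-1}\le\frac18 .
$$

Its vote for $i$ is therefore correct with probability at least $3/4$. Claim 1 applies with $\mu=g/(2n)$. □

**Lemma 5.** *Let $n^{-1/3}\le\zeta\le(\delta^2/40)^3$. Algorithm 2 uses at most $Cn\ln(1/\eta)/B(\zeta^{-1/3})$ tests. For any fixed earlier estimate with at most $2\zeta n$ errors, it misclassifies each item with probability at most $\eta$.*

*Proof.* The test count follows from $b(g)=B(\zeta^{-1/3})$ and $b(g)\le n$. Put $D=b(g)/g$, so that $D\ge\delta^2/g$.

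Consider a pool containing $i$, and let $L$ be the true number of defectives among its other members. If $\hat L=L\sim\mathrm{Bin}(g-1,p)$ held exactly, we would have

$$
\mathbb E[(2X_i-1)U]=D/2,\qquad\mathbb EU^2\le D.
$$

We bound the total variation distance $\nu$ between the actual law of $(L,\hat L)$ and this ideal law. There are three contributions.

- Some other member is wrongly estimated with probability at most $2g\zeta$.
- Sampling the other members with replacement changes the law of $L$ by at most $g^2/n$.
- By (5), the density of defectives among the other items is within $2n^{-1/3}$ of $p$. Replacing it by $p$ costs at most $2gn^{-1/3}$.

Since $g\le\zeta^{-1/3}$ and $n^{-1/3}\le\zeta$, these sum to at most $5g\zeta$. Hence

$$
\nu\le\frac{5\zeta^{1/3}}{g}\le\frac{\delta^2}{8g}\le\frac D8 .
$$

As $|U|\le1$, the actual moments satisfy $\mathbb E[(2X_i-1)U]\ge D/4$ and $\mathbb EU^2\le2D$. Claim 1 applies with $\mu=b(g)/(4n)$. □

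**Lemma 6.** *For any schedule and $k\ge 2$, Algorithm 3 has error probability at most $1/k+Cn^{-1/10}$, and*

$$
T\le Cn\left(\frac{\ln(1/\zeta_0)}{B(1/p)}+\sum_{j=1}^J\frac{\ln(1/\zeta_j)}{B(\zeta_{j-1}^{-1/3})}\right).\tag{6}
$$

*Proof.* We have $\ln(1/\eta_j)\le6\ln(1/\zeta_j)$ for all $j\le J$, so Lemmas 4 and 5 give (6).

Consider a stage $j<J$. If $j\ge1$, condition on the earlier stages and assume that their final estimate has at most $2\zeta_{j-1}n$ errors. The number $N_j$ of errors after stage $j$ then has mean at most $\zeta_jn$.

This stage has $m\le Cn\ln n$ pools, of size $g\le n^{1/9}$. For $j=0$, the size bound follows from $g\le1/p\le\zeta_0^{-1/3}$. The pools, each taken together with its outcomes, are independent. Replacing one of them affects at most $2g$ decisions. By Fact 2 and Chebyshev's inequality,

$$
\Pr(N_j>2\zeta_jn)\le\frac{mg^2}{(\zeta_jn)^2}\le Cn^{-1/9}\ln n .
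$$

There are $O(\log\log n)$ such stages. If all of them succeed, a union bound shows that stage $J$ makes an error with probability at most $n\eta_J=1/n$. Adding the probability that (5) fails completes the proof. □

### C.2 PROOF OF THEOREM 1b

Put $x_j=\zeta_j^{-1/3}$, so that $x_0=40/(\delta^2p)$ and $x_j=x_{j-1}^2$. The first term in parentheses in (6) is at most $C\ln(1/p)/B(1/p)\le C\Lambda$.

For $1\le j\le J$ we have $1/p\le x_{j-1}\le n$. Therefore

$$
\frac{\ln(1/\zeta_j)}{B(x_{j-1})}=\frac{6\ln x_{j-1}}{B(x_{j-1})}\le12\int_{\sqrt{x_{j-1}}}^{x_{j-1}}\frac{dx}{x\,B(\max\{x,1/p\})}.
$$

These intervals have disjoint interiors and lie in $[1,n]$, so the sum in (6) is at most $12\Lambda$.

The error bound is Lemma 6, and it is at most $\varepsilon$ for large $k$ because $n\ge k$. Decoding takes a constant number of operations per item in each test. Choosing the pool sizes requires only polynomially many values of $f$ and arithmetic operations. □

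## D PROOFS OF THEOREMS 2–7

### D.1 THEOREMS 2 AND 3

We always have

$$
\frac{\ln(1/p)}{B(1/p)}\le\Lambda\le\frac{\ln n}{B(1/p)}.
$$

When $k=n^\theta$, the two sides differ by the factor $1-\theta$. Lemma 1 shows that $B(1/p)=\Theta(M)$ and that $M\le\sup_{\rho\ge p}F(\rho)^2/\rho\le2M$. This proves Theorem 2.

When $p$ is fixed, the range $[1,1/p]$ contributes a positive constant both to $\Lambda$ and to the integral in Theorem 3. The integrands agree elsewhere, which gives the formula. The remaining assertions hold because $B$ is positive and non-decreasing. □

### D.2 THEOREM 4

Write $\rho_g=g^{-1}\sum_{i\le g}X_i$ and condition on all but one summand. For any function $G$ and $L\sim\mathrm{Bin}(g-1,p)$, this gives

$$
g\,\mathbb E\left[G\left(\tfrac{L+1}g\right)-G\left(\tfrac Lg\right)\right]=\frac{g\,\mathbb E[G(\rho_g)(\rho_g-p)]}{p(1-p)}.\tag{7}
$$

**Part a.** Suppose that $|f(x)-f(y)|\le K|x-y|^{1/3}$. Then $0\le d_g\le Kg^{-1/3}$. Apply (7) with $G=f-f(p)$, followed by Jensen's inequality:

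$$
b(g)\le Kg^{-1/3}\cdot\frac{Kg\,\mathbb E|\rho_g-p|^{4/3}}{p(1-p)}\le\frac{K^2}{(p(1-p))^{1/3}}.
$$

So $b$ is bounded, and Theorem 3 applies.

**Part b.** Membership in $\mathcal F$ and the claim about affine $f_0$ are immediate. Let $r=2^{-1/\gamma}$ and $g=\lfloor r^{-2j}\rfloor$, with $j$ large.

On $[p,p+r^j]$, the function $\psi_\gamma(\rho-p)$ increases by $2^{-j}$. All of this increase occurs on $2^j$ intervals of length $r^{2j}\le1/g$. These are covered by at most $2^{j+1}$ cells, whose indices satisfy $|\ell-gp|\le\sqrt g+2$.

Since $f_0$ is non-decreasing, the increments of $f$ on these cells sum to at least $\xi2^{-j}$. By Cauchy–Schwarz, their squares sum to at least $\xi^28^{-j}/2$. Fact 1 gives

$$
b(g)=\Omega(\sqrt g\,8^{-j})=\Omega(g^{(1-3\gamma)/2}).
$$

Consecutive values of $g$ in this sequence have bounded ratio, so $B(x)=\Omega(x^{(1-3\gamma)/2})$. The integral in Theorem 3 converges. □

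### D.3 THEOREM 5

The condition on $A$ gives $0\le\varphi'(t)\le\varphi(t)/t$ on $(0,1]$, so $f\in\mathcal F$. Also, $\varphi(t)/t^\alpha$ is non-increasing.

It follows that a cell at distance at least $j/g$ from $p$, where $j\ge1$, has increment at most $\kappa j^{\alpha-1}\varphi(1/g)$. The at most three closer cells have increments $O(\varphi(1/g))$. Since $\sum_jj^{2\alpha-2}<\infty$, we get $\sum_\ell d_g(\ell)^2=O(\varphi(1/g)^2)$.

Conversely, a cell containing $p$ has increment at least $\kappa\varphi(1/(2g))\ge\kappa\varphi(1/g)/2$. The two bounds in Fact 1 now give, for large $g$,

$$
b(g)=\Theta\left(\sqrt g\,\varphi(1/g)^2\right)=\Theta\left(g^{1/2-2\alpha}\ln^s(Ag)\right).
$$

Substituting this into Theorem 3 gives each case. □

### D.4 THEOREM 6

**Part a.** Suppose that $|f(\rho)-f(p)|\le K|\rho-p|^{1/2}$ for all $\rho$. For real $x\ge y$ we have $(x-y)^2\le2(x|x|-y|y|)$. Applying (7) to $G=(f-f(p))\,|f-f(p)|$ therefore gives

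$$
b(g)\le\frac{2K^2g\,\mathbb E(\rho_g-p)^2}{p(1-p)}=2K^2.
$$

By Theorem 3, $p\notin E_f$.

Extend $f$ by its endpoint values outside $[0,1]$, and fix $K$. By the preceding paragraph, each $p\in E_f$ has a radius $r>0$ with

$$
f(p+r)-f(p-r)>K\sqrt r .
$$

This forces $r<K^{-2}$. The Vitali covering lemma selects disjoint intervals $[p_i-r_i,p_i+r_i]$ of this kind whose fivefold enlargements cover $E_f$. The total increase of $f$ is at most $1$, so $\sum_i\sqrt{10r_i}\le\sqrt{10}/K$. Letting $K\to\infty$ proves the claim.

**Part b.** Let $\chi(t)=\min\{1,\max\{0,t\}\}$, and define

$$
f(\rho)=\frac14+\kappa\sum_{q\ge2}\ \sum_{a=1}^{q-1}\frac{\chi(q^{10}(\rho-a/q))}{(q\ln q)^2}.
$$

The series converges uniformly. For small $\kappa>0$, it defines a continuous member of $\mathcal F$.

Let $\tau\in(4,5)$ and $p\in(0,1/2]$, and suppose that $|p-a/q|<q^{-\tau}$ for infinitely many pairs $(a,q)$. For such a pair with $q$ large, put $g=\lfloor q^{2\tau}\rfloor$.

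The interval $[a/q,\,a/q+q^{-10}]$ is covered by two cells, with indices satisfying $|\ell-gp|\le\sqrt g+2$. One of them has increment at least $\kappa/(2(q\ln q)^2)$. Fact 1 gives

$$
b(g)=\Omega\left(q^{\tau-4}/\ln^4q\right).
$$

Thus $b$ is unbounded, and $p\in E_f$.

The Jarník–Besicovitch theorem states that, for $\tau>2$, the points of $[0,1]$ with infinitely many such approximations have Hausdorff dimension $2/\tau$ (Falconer, 2003, Chapter 10). By the symmetry $p\mapsto1-p$, the same holds within $(0,1/2]$. Letting $\tau\downarrow4$ gives $\dim E_f\ge1/2$, and part a gives equality. □

### D.5 THEOREM 7

**Part a.** We may assume that the Hölder exponent $\gamma$ is at most $1/4$. If $K$ is the Hölder constant, then

$$
V(g)\le K^2\,\mathbb E|\rho_g-p|^{2\gamma}\le K^2g^{-\gamma}.
$$

Let $h_1<\dots<h_r$ be the pool sizes used, and put $h_0=1$ and $h_{r+1}=n$. For $0\le j\le r$, apply Lemma 3 with $\sigma=h_{j+1}^{-\gamma}$. This is admissible for large $n$, since $\sigma\ge n^{-1/4}\ge k^{-1/2}$.

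A pool of size at least $h_{j+1}$ contributes at most $K^2/p$. Every smaller pool contributes at most $h_j$. As $T=O(n)$, we obtain $h_{j+1}\le e^{C'h_j}$ for a constant $C'\ge2$.

The numbers $z_j=2C'h_j$ then satisfy $z_0=2C'$ and $z_{j+1}\le e^{z_j}$. Since $z_{r+1}\ge n$, we conclude that $r\ge\log^*n-O(1)$.

**Part b.** We may assume $s\le1$. Use Algorithm 3 with $\zeta_j=1/z_j$, where $z_0$ is a large constant and $z_j=\exp(z_{j-1}^{s/6})$. For large $z_0$ this is a schedule.

The $j$th summand in (6) is $O(z_{j-1}^{-s/6})$. These terms have a bounded sum, so $T=O(n)$. By Lemma 6, the error probability vanishes.

Finally, $w_j=z_j^{s/12}$ satisfies $w_{j+1}=\exp(sw_j^2/12)\ge e^{w_j}$ when $z_0$ is large. Hence $J\le\log^*n+O(1)$, and each stage uses one pool size. □
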